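\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage[noadjust]{cite}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand*{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand*{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand*{\br}[1]{\langle#1\rangle}
\newcommand{\prob}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\real}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\FT}{\mathsf F}
\newcommand{\bY}{\bar Y}
\newcommand{\bA}{\bar A}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
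\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Nonparametric drift estimation with tempered fractional noise]{Parametric and faster rates of nonparametric drift estimation in Vasicek-type model driven by tempered fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a mean-reverting equation driven by a tempered fractional Brownian motion with index $H\in(0,1)$, whose drift is an unknown function of smoothness $\beta\ge2$. We find the exact minimax rates of estimation from a continuous record of length $T$. For the drift up to a constant factor, the rate is $T^{-2\beta/(2\beta+2+1/H)}$, which approaches $1/T$ as $\beta$ grows. For the drift itself, it is the slower of this rate and $T^{-1/2}$. If $\beta>1+1/(2H)$, then the whole function is estimated at the parametric rate, and the error has a one-dimensional Gaussian limit.
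\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to determine how accurately the drift of an ergodic equation can be estimated when the driver is a tempered fractional Brownian motion (TFBM) of the first kind \cite{TFBM} and no parametric form of the drift is assumed. It turns out that the usual gap between parametric and nonparametric rates disappears: a sufficiently smooth drift function can be estimated at the rate $T^{-1/2}$, and its shape even faster.

We consider the equation
\begin{equation}\label{eq:model}
dY_t=f(Y_t)\,dt+\sigma\,dB_{H,\lambda}(t),\quad t\ge0,\quad Y_0=y_0,
\end{equation}
where $f$ is an unknown decreasing function. The choice $f(y)=a+by$ gives the tempered fractional Vasicek model. For $b>0$, Mishura and Ralchenko \cite{MR24} proved strong consistency of the least-squares estimators of $(a,b)$, and Mishura, Ralchenko and Dehtiar \cite{MRD} found their limit laws. The latter paper points out that TFBM lies outside the theory of Gaussian Vasicek models in \cite{EsSebaiy} because its variance stays bounded. For the same reason, the estimator of $a$ has an error of order $1/T$.

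This observation is our starting point. If $f$ is mean-reverting, then $Y$ is stochastically bounded too, and hence so is
\[
\int_0^tf(Y_s)\,ds=Y_t-y_0-\sigma B_{H,\lambda}(t).
\]
For a function $g$ that is not proportional to $f$, one expects $\int_0^tg(Y_s)\,ds$ to grow at least like a random walk. We prove a sharp and uniform version of this dichotomy. It allows us to estimate $f$, up to a factor, by the function whose time averages along the path are smallest. Only the factor is then left to be estimated at the usual rate.

For ergodic diffusions driven by a Wiener process, the optimal rate for a drift of smoothness $\beta$ is $T^{-\beta/(2\beta+1)}$, see \cite{Kutoyants,Dalalyan}. For equations driven by fractional Brownian motion, kernel estimators of the drift were studied in \cite{Saussereau,ComteMarie}, parametric nonlinear drifts in \cite{HNZ,PTV}, and the invariant density in \cite{ANPS}. A recent survey is \cite{Survey}.

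The results on drift estimation with tempered noise that we know of are all parametric. Besides \cite{MR24,MRD}, a linear trend observed in TFBM is estimated at the rate $1/T$ in \cite{ElOmari}, and deterministic trends in stationary Gaussian noise are treated in \cite{Shimizu}. Closest in spirit to our method is \cite{MRY}. There the ratio of two drift coefficients is estimated consistently by equating one time average of the drift to zero, for a class of noises that includes TFBM.

The mechanism behind our rates is the superconsistency known from cointegration \cite{EngleGranger,Stock}, and our block averages are related to the deterministic instruments of \cite{Phillips}. In the present problem the observed process is ergodic, there are infinitely many regressors, and uniqueness of the cointegrating relation has to be proved. The proofs also borrow Bismut's integration by parts \cite{Bismut}, the density formula of \cite{NourdinViens}, averaging along irregular paths \cite{CG,GG}, and the small-ball method \cite{Mendelson}. The lower bound uses Fano's inequality with a specially chosen reference law, as in \cite{YangBarron}. Our choice of this law is suggested by the theory of Gaussian channels with feedback \cite{KZZ}.

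The paper is organized as follows. Section~\ref{sec:main} describes the model and the estimators and states the main result. Section~\ref{sec:proofs} contains the proofs. Subsections~\ref{ssec:stat}--\ref{ssec:osc} deal with the stationary solution, Subsection~\ref{ssec:anti} establishes the key anti-concentration bound, and Subsections~\ref{ssec:upper} and~\ref{ssec:lower} give the upper and lower bounds. The standard results that we use are stated in Appendix~\ref{app}.

\section{Model description and main result}\label{sec:main}

\subsection{Tempered fractional Brownian motion}
Fix $H\in(0,1)$, $\lambda>0$ and $\sigma>0$, and let $W$ be a two-sided Wiener process with $W_0=0$. The definition of TFBM in \cite{TFBM} can be written as
\[
\sigma B_{H,\lambda}(t)=X_t-X_0,\qquad X_t=\int_\real k(t-r)\,dW_r,\qquad k(t)=\sigma t^{H-\frac12}e^{-\lambda t}\ind_{t>0}.
\]
The process $X$ is stationary and Gaussian. Its covariance function $R(t)=\E[X_0X_t]$ is positive and decays exponentially. The kernel has the Fourier transform
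\begin{equation}\label{eq:Fk}
\FT k(\omega)\coloneqq\int_\real e^{-i\omega t}k(t)\,dt=\sigma\Gamma(H+\tfrac12)(\lambda+i\omega)^{-H-\frac12},
\end{equation}
whence $\E(X_t-X_s)^2\le C\abs{t-s}^{2H}$. We work with a continuous version of $X$.

\subsection{Drift estimation in the nonlinear Vasicek-type model}
Fix $\beta\ge2$, $0<\kappa<L$ and $y_0\in\real$, and let $\beta_0$ be the largest integer strictly smaller than $\beta$. Denote by $\cS$ the class of functions $f\in C^{\beta_0}(\real)$ such that
\begin{gather*}
\abs{f(0)}\le L,\qquad f'\le-\kappa,\qquad \lVert f^{(j)}\rVert_\infty\le L\quad(1\le j\le\beta_0),\\
\lvert f^{(\beta_0)}(x)-f^{(\beta_0)}(y)\rvert\le L\abs{x-y}^{\beta-\beta_0}\quad(x,y\in\real).
\end{gather*}
We observe the solution of \eqref{eq:model} on $[0,T]$, where $f\in\cS$ is unknown. Errors are measured on an arbitrary compact interval $I$ of positive length, in the norm $\norm g_I=\int_I\abs{g(y)}dy$. We call $g^\circ=g/\norm g_I$ the \emph{shape} of $g$. Put
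\begin{equation}\label{eq:tuning}
\nu=\frac1{2H},\qquad r_T=T^{-\frac{\beta}{\beta+\nu+1}},\qquad m=\bigl\lfloor T^{\frac1{\beta+\nu+1}}\bigr\rfloor,\qquad \ell=\frac Tm,
\end{equation}
so that $r_T\asymp m^{-\beta}$ and $\ell\asymp m^{\beta+\nu}$.

First we estimate the shape. Let $w$ be a smooth probability density supported in $[\frac12,1]$, and let $w_s(t)=s^{-1}w(t/s)$. Define
\begin{equation}\label{eq:ghat}
A_j(g)=\int w_\ell(t-j\ell)\,g(Y_t)\,dt,\qquad
\hat g_T\in\operatorname*{arg\,min}_{g\in\cS}\sum_{j=0}^{m-1}\abs{A_j(g)}.
\end{equation}
This is a convex problem, and it does not involve $\lambda$ or $\sigma$. A measurable minimizer exists, because $\cS$ is compact and the criterion is continuous for locally uniform convergence.

Next we estimate the missing factor. Fix a lag $\Delta>0$ so large that
\begin{equation}\label{eq:Delta}
L\int_0^\infty e^{-\kappa s}\bigl(R(s+\Delta)+R(s-\Delta)\bigr)ds\le\kappa\int_0^\infty e^{-Ls}R(s)\,ds.
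\end{equation}
The process $X_{t+\Delta}-X_t$ has the covariance function $R_\Delta(t)=2R(t)-R(t+\Delta)-R(t-\Delta)$. Let $\hat\theta_T$ be the larger root of the quadratic equation
\begin{equation}\label{eq:quad}
\frac1{T-\Delta}\int_0^{T-\Delta}\Bigl(Y_{t+\Delta}-Y_t-\theta\int_t^{t+\Delta}\hat g_T(Y_s)\,ds\Bigr)^2dt=R_\Delta(0),
\end{equation}
with $\hat\theta_T=1$ if the equation does not have exactly two real roots. The estimator of the drift is
\[
\hat f_T=\hat\theta_T\,\hat g_T.
\]

\subsection{Main result}
Let $\bY$ be the stationary solution of $d\bY_t=f(\bY_t)\,dt+dX_t$, see Subsection~\ref{ssec:stat}, and put
\[
J_f=\E\Bigl[(X_\Delta-X_0)\int_0^\Delta f(\bY_s)\,ds\Bigr].
\]
We shall see that $J_f<0$.

\begin{theorem}\label{th:main}
Let $H\in(0,1)$ and $\beta\ge2$. Over the class $\cS$, the minimax rate is $r_T$ for the shape of the drift and $r_T\vee T^{-1/2}$ for the drift itself. More precisely, the following statements hold.
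\begin{enumerate}[(i)]
\item The estimators $\hat g_T^\circ$ and $\hat f_T$ attain these rates:
\begin{gather*}
\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{f\in\cS}\prob_f\bigl(\lVert\hat g_T^\circ-f^\circ\rVert_I>Mr_T\bigr)=0,\\
\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{f\in\cS}\prob_f\bigl(\lVert\hat f_T-f\rVert_I>M(r_T\vee T^{-1/2})\bigr)=0.
\end{gather*}
\item The rates cannot be improved: there is $c>0$ such that
\begin{gather*}
\liminf_{T\to\infty}\inf_{\tilde g}\sup_{f\in\cS}\prob_f\bigl(\lVert\tilde g-f^\circ\rVert_I>cr_T\bigr)\ge\tfrac13,\\
\liminf_{T\to\infty}\inf_{\tilde f}\sup_{f\in\cS}\prob_f\bigl(\lVert\tilde f-f\rVert_I>c(r_T\vee T^{-1/2})\bigr)\ge\tfrac13,
\end{gather*}
where the infima are taken over all estimators based on $(Y_t)_{0\le t\le T}$.
\item If $\beta>1+\frac1{2H}$, then for every $f\in\cS$, as $T\to\infty$,
\[
\sqrt T\,(\hat f_T-f)\dto\xi f\quad\text{in }L^1(I),\qquad\text{where }\ \xi\simeq\mathcal N\Bigl(0,\frac1{2J_f^2}\int_\real R_\Delta(t)^2dt\Bigr).
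\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the Wiener case]
For $H>\frac12$, the condition in (iii) holds for every $\beta\ge2$. For $H=\frac12$, the process $X$ is an Ornstein--Uhlenbeck process, so the driver looks locally like a Wiener process. Nevertheless, the classical rate $T^{-\beta/(2\beta+1)}$ is replaced by $T^{-1/2}$ for the drift and by $T^{-\beta/(\beta+2)}$ for its shape. For $H<\frac12$, the rate for the drift changes its form at $\beta=1+\frac1{2H}$.
\end{remark}

\begin{remark}[Testing the Vasicek hypothesis]
By (i), the $L^1(I)$-distances from $\hat g_T^\circ$ and from $f^\circ$ to the space of affine functions differ by $O_\prob(r_T)$. Hence the ergodic tempered fractional Vasicek model can be tested consistently against all drifts in $\cS$ at a distance at least $d_T$ from that space, whenever $d_T/r_T\to\infty$. Under the condition in (iii), this includes nonlinearities smaller than $T^{-1/2}$.
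\end{remark}

\begin{remark}[Scope of the result]
The parameters of the noise and of the class $\cS$ are treated as known. We do not claim that the variance in (iii) is the smallest possible, and we do not treat $H\ge1$ or $\beta<2$.
\end{remark}

\section{Proofs}\label{sec:proofs}

The argument runs as follows. The block averages $A_j(f)$ are of order $\ell^{-3/2}$. A perturbation of the drift with frequency $m$ and amplitude $m^{-\beta}$ produces fluctuations of order at most $\ell^{-1/2}m^{-\beta-\nu}$ (Subsection~\ref{ssec:osc}), and \eqref{eq:tuning} makes these two orders equal. In Subsection~\ref{ssec:anti} we show that a function far from all multiples of $f$, on the scale $m^{-\beta}$, is unlikely to have such a small average on a given block. The $m$ blocks are almost independent, which lets us exclude all these functions at once.

The letters $c,C$ denote positive constants that do not depend on $T$ or on $f,g\in\cS$. The symbols $O_\prob$ and $o_\prob$ are uniform in $f\in\cS$. We write $\norm\cdot_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\real)$, and $\br y=1+\abs y$. The $\sigma$-field $\cF_t$ is generated by the increments of $W$ before time $t$, and $D$ is the Malliavin derivative.

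\subsection{The stationary solution}\label{ssec:stat}
The process $Y-X$ solves the equation $Z'_t=f(Z_t+X_t)$. Any two solutions of this equation approach each other at the rate $e^{-\kappa t}$. Starting from $0$ at time $t_0$ and letting $t_0\to-\infty$, we obtain a stationary adapted solution $Z$ with
\[
\abs{Z_t}\le L\int_{-\infty}^te^{-\kappa(t-s)}(1+\abs{X_s})\,ds.
\]
Put $\bY=Z+X$. Then
\begin{equation}\label{eq:basic}
\lvert Y_t-\bY_t\rvert\le e^{-\kappa t}\lvert y_0-\bY_0\rvert,\qquad
\norm{Y_t-Y_s}_p+\lVert\bY_t-\bY_s\rVert_p\le C_p\abs{t-s}^H.
\end{equation}
The suprema of $\abs Y$ and $\lvert\bY\rvert$ over intervals of a fixed length have Gaussian tails, uniformly in the interval and in $f$.

Let $\cK u=k*u$. By \eqref{eq:Fk}, $\cK$ is an isomorphism of $L^2(\real)$ onto the Sobolev space $\mathsf H^{H+1/2}(\real)$. Up to a constant, $\cK^{-1}$ is convolution with $t^{1/2-H}e^{-\lambda t}\ind_{t>0}$ followed by $(\lambda+\partial_t)^2$. Hence $\cK^{-1}$ is causal, and it maps adapted processes to adapted processes.

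If $X$ is replaced by $X+\eta$ with a bounded $\eta$, then $\bY$ changes by $\cR\eta+O(\norm\eta_\infty^2)$, where
\[
(\cR\eta)_t=\eta_t+\int_{-\infty}^tf'(\bY_s)\exp\Bigl\{\int_s^tf'(\bY_v)\,dv\Bigr\}\eta_s\,ds.
\]
Here we used that $f'$ is Lipschitz. The function $h=\cR\eta$ is the only bounded solution of
\begin{equation}\label{eq:response}
(h-\eta)'=f'(\bY)\,h.
\end{equation}
It follows that $\bY_t\in\mathbb D^{1,2}$ and that
\begin{equation}\label{eq:DY}
\int D_r\bY_t\,u_r\,dr=(\cR\cK u)_t,\qquad D_r\bY_t=k(t-r)+D_rZ_t,\qquad\abs{D_rZ_t}\le Ce^{-c(t-r)}\ind_{r<t}.
\end{equation}
By Fubini's theorem, the first identity holds for bounded $u$ as well as for $u\in L^2(\real)$.

\begin{lemma}\label{l:mix}
Let $\xi\in L^2(\Omega)$ be a functional of $(\bY_s)_{0\le s\le n}$. Then
\begin{equation}\label{eq:mix}
\norm{\E[\xi\mid\cF_{-t}]-\E\xi}_2\le C_ne^{-ct}\norm\xi_2,\qquad t\ge0.
\end{equation}
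Consequently, the time shifts $\xi_t$ of $\xi$ satisfy $\Var\int a(t)\xi_t\,dt\le C_n\norm a_{L^2}^2\norm\xi_2^2$ for deterministic~$a$.
\end{lemma}

\begin{proof}
We may assume that $t\ge2$ and, by density, that $\xi=F(\bY_{t_1},\dots,\bY_{t_j})$ with $F\in C_b^1$ and $t_i\in[0,n]$. Fix $r\le-2$ and put $h_s=D_r\bY_s$. For $s\ge-1$ we have $h'_s=k'(s-r)+f'(\bY_s)h_s$ and $\abs{h_s}+\abs{h_s'}\le Ce^{cr}$. Take a smooth $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define $\eta=0$ on $(-\infty,-1]$ and
\[
\eta'_s=\chi'(s)h_s+\chi(s)k'(s-r),\qquad s\ge-1,
\]
and then cut $\eta$ off smoothly on $[n,n+1]$. By \eqref{eq:response}, $\cR\eta=\chi h$ on $(-\infty,n]$. Moreover, $\eta$ is adapted and $\norm\eta_{\mathsf H^2}\le C_ne^{cr}$.

Thus $u=\cK^{-1}\eta$ is adapted, vanishes before time $-1$, and satisfies $\norm u_{L^2}\le C_ne^{cr}$ and $(D\xi,u)=D_r\xi$. Applying \eqref{eq:dual} to $\ind_Bu$ with $B\in\cF_r$, we get
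\[
\abs{\E[D_r\xi\mid\cF_r]}=\abs{\E\Bigl[\xi\int u\,dW\Bigm|\cF_r\Bigr]}\le C_ne^{cr}\,\E[\xi^2\mid\cF_r]^{1/2}.
\]
By \eqref{eq:CO}, the square of the left-hand side of \eqref{eq:mix} equals $\int_{-\infty}^{-t}\norm{\E[D_r\xi\mid\cF_r]}_2^2dr$. This proves \eqref{eq:mix}. In particular, $\abs{\Cov(\xi_s,\xi_t)}\le C_ne^{-c\abs{t-s}}\norm\xi_2^2$, which gives the variance bound.
\end{proof}

Let $\bA_j(g)$ be defined as in \eqref{eq:ghat} with $\bY$ in place of $Y$, and write $\bA=\bA_0$. Since $f(\bY)=Z'$, we have $\bA(f)=-\int w_\ell'(t)Z_t\,dt$. This variable is centered, so the Poincar\'e inequality and \eqref{eq:DY} give
\begin{equation}\label{eq:Af}
\lVert\bA(f)\rVert_2\le C\norm{w_\ell'}_{L^2}\le C\ell^{-3/2}.
\end{equation}

\subsection{Properties of the invariant density}
Let $\pi$ be the law of $\bY_0$. We write $\pi(g)=\E g(\bY_0)$ and use the weighted norm
\[
\norm g_\pi=\E\bigl[\br{\bY_0}\lvert g(\bY_0)\rvert\bigr].
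\]
Put also $V_t=1+\sup_{\abs{s-t}\le\Delta}\lvert\bY_s\rvert$.

\begin{lemma}\label{l:dens}
The law $\pi$ has a locally Lipschitz density, also denoted by $\pi$, and
\begin{equation}\label{eq:dens}
ce^{-Cy^2}\le\pi(y)\le Ce^{-cy^2},\qquad\abs{\pi'(y)}\le C\br y\pi(y)\quad\text{a.e.}
\end{equation}
Moreover, $\E[V_0\lvert g(\bY_0)\rvert]\le C\norm g_\pi$ for every measurable $g$.
\end{lemma}

\begin{proof}
Choose a smooth deterministic $\eta$, supported in $[-1,1]$ and nondecreasing on $[-1,0]$, with $\eta_0>0$ and $\lVert\cK^{-1}\eta\rVert_{L^2}=1$. The variable $\gamma=\int\cK^{-1}\eta\,dW$ is standard normal. Since $\E[X_t\gamma]=\eta_t$, it is independent of $X-\gamma\eta$. Construct $Y^v$ in the same way as $\bY$, but from the driver $X+(v-\gamma)\eta$. The family $(Y^v)_{v\in\real}$ is independent of $\gamma$, and $\lvert Y_s^v-\bY_s\rvert\le C\abs{v-\gamma}$. The derivative
\[
\partial_vY_0^v=\int_{-1}^0\exp\Bigl\{\int_s^0f'(Y_t^v)\,dt\Bigr\}\eta_s'\,ds
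\]
lies in $[c,C]$ and is $C$-Lipschitz in $v$. Hence the derivative of the inverse $\Lambda$ of $v\mapsto Y_0^v$ has the same two properties, and $\abs{\Lambda(y)-\gamma}\le C\lvert y-\bY_0\rvert$.

Let $\varphi$ be the standard normal density. Integrating out $\gamma$, we find
\[
\pi(y)=\E\bigl[\varphi(\Lambda(y))\Lambda'(y)\bigr]\ge c\,\E\varphi(\Lambda(y))\ge ce^{-Cy^2}.
\]
The variable $\Theta=V_0+\abs\gamma$ has Gaussian tails. So, for a sufficiently large constant $K$,
\begin{equation}\label{eq:Theta}
\E\bigl[(\Theta+\abs y)\varphi(\Lambda(y))\bigr]\le(K+1)\br y\,\E\varphi(\Lambda(y))+\E\bigl[\Theta\ind_{\Theta>K\br y}\bigr]\le C\br y\pi(y).
\end{equation}
The derivative of $\varphi(\Lambda)\Lambda'$ is bounded by $C(\Theta+\abs y)\varphi(\Lambda(y))$, which gives the bound on $\pi'$. It implies
\begin{equation}\label{eq:harnack}
\pi(x)/\pi(y)\in\bigl[e^{-C\br y},e^{C\br y}\bigr]\qquad\text{for }\abs{x-y}\le2.
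\end{equation}
The upper bound on $\pi$ now follows from the Gaussian tails of $\bY_0$.

Finally, the functional $V_0$ computed from $Y^{\Lambda(y)}$ is at most $C(\Theta+\abs y)$. Integrating out $\gamma$ again and using \eqref{eq:Theta}, we obtain the last assertion.
\end{proof}

\begin{lemma}\label{l:stein}
Let $\abs{s(y)}\le\br y$ and $\pi(s)=0$. Then there is a locally Lipschitz function $\psi$ such that
\begin{equation}\label{eq:psi}
\abs{\psi(y)}\le C,\qquad\abs{\psi'(y)}\le C\br y,
\end{equation}
and $\pi(g'\psi)=\pi(gs)$ for all Lipschitz functions $g$.
\end{lemma}

\begin{proof}
Put $\bar y=\E\bY_0$, so that $\abs{\bar y}\le C$. We argue as in \cite{NourdinViens}. If $F'\ge0$ is continuous and compactly supported, then by \eqref{eq:CO}, \eqref{eq:dual} and \eqref{eq:DY},
\begin{align*}
\int F'(y)\int_y^\infty(x-\bar y)\pi(x)\,dx\,dy&=\Cov\bigl(F(\bY_0),\bY_0\bigr)\\
&=\E\Bigl[F'(\bY_0)\int D_r\bY_0\,\E[D_r\bY_0\mid\cF_r]\,dr\Bigr]\le C\pi(F').
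\end{align*}
Thus $\int_y^\infty(x-\bar y)\pi(x)\,dx=\int_{-\infty}^y(\bar y-x)\pi(x)\,dx\le C\pi(y)$. We use this for $\abs y\ge2\abs{\bar y}+1$, and the lower bound in \eqref{eq:dens} for the other $y$. This gives $\int_y^\infty\br x\pi(x)\,dx\le C\pi(y)$ for $y\ge0$, and the symmetric bound for $y\le0$. Therefore
\[
\psi(y)=\frac1{\pi(y)}\int_y^\infty s(x)\pi(x)\,dx=-\frac1{\pi(y)}\int_{-\infty}^ys(x)\pi(x)\,dx
\]
is bounded. The bound on $\psi'=-s-\psi\pi'/\pi$ follows from \eqref{eq:dens}, and the identity follows by integration by parts.
\end{proof}

\begin{lemma}\label{l:interp}
Let $\rho=g-c_0-c_1f$, where $g\in\cS$ and $\abs{c_0}+\abs{c_1}\le C$. Then
\begin{equation}\label{eq:taylor}
\abs{\rho(y)}+h\abs{\rho'(y)}\le\frac Ch\int_y^{y+h}\abs{\rho(x)}dx+Ch^\beta,\qquad0<h\le1.
\end{equation}
For every $q\in(0,1)$ and $p=q\beta/(\beta-1)$,
\begin{equation}\label{eq:interp}
\pi(\abs{\rho'}^p)+\pi(\abs{\rho'}^2)\le C_q\norm\rho_\pi^q.
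\end{equation}
\end{lemma}

\begin{proof}
On $[y,y+h]$, the function $\rho$ differs from its Taylor polynomial of degree $\beta_0$ by at most $Ch^\beta$. Equivalence of norms on polynomials of this degree gives \eqref{eq:taylor}.

Let $\rho^*(y)=\sup_{0<h\le1}h^{-1}\int_y^{y+h}\abs\rho$. Optimizing over $h$ and using $\abs{\rho'}\le C$, we get $\abs{\rho'}\le C(\rho^*)^{1-1/\beta}$, an inequality of the type studied in \cite{MS}. The weak type $(1,1)$ of the maximal operator implies $\int_n^{n+1}(\rho^*)^q\le C_q(\int_n^{n+2}\abs\rho)^q$. Hence, by \eqref{eq:harnack} and \eqref{eq:dens},
\[
\pi(\abs{\rho'}^p)\le C\pi\bigl((\rho^*)^q\bigr)\le C_q\norm\rho_\pi^q\sum_{n\in\mathbb Z}e^{C\br n}\pi(n)^{1-q}\le C_q\norm\rho_\pi^q.
\]
Since $p<2$ and $\rho'$ is bounded, the same bound holds for $\pi(\abs{\rho'}^2)$.
\end{proof}

\subsection{Time averages of oscillating functions}\label{ssec:osc}
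Fix an integer $n_0>\max(\beta,2\nu)$. Let $\Phi$ and $\Psi$ be a compactly supported scaling function and wavelet of class $C^{n_0}$, where $\Psi$ has at least $n_0$ vanishing moments \cite{Daubechies}. For $N\in\{1,2,4,\dots\}$ and $n\in\mathbb Z$, let $\cB_{N,n}$ consist of the functions $\Psi(Ny-i)$ with $nN\le i<(n+1)N$, and also of $\Phi(y-n)$ if $N=1$. Every $g\in\cS$ has an expansion
\begin{equation}\label{eq:wav}
g=\sum_{N,n}\sum_{b\in\cB_{N,n}}\theta_b(g)\,b,\qquad\abs{\theta_b(g)}\le C_0\br nN^{-\beta}.
\end{equation}
It converges locally uniformly, and its partial sums are bounded by $C\br y$.

\begin{lemma}\label{l:osc}
Let $g=\sum_{b\in\cB_{N,n}}\theta_bb$ with $\abs{\theta_b}\le1$, and let $a$ be a deterministic function with $\abs a\le1$. Then
\begin{equation}\label{eq:osc1}
\Bigl\lVert\int_j^{j+1}a(t)g(Y_t)\,dt\Bigr\rVert_2\le Ce^{-cn^2}N^{-\nu},\qquad j\ge0,
\end{equation}
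and the same is true for $\bY$. Moreover,
\begin{equation}\label{eq:osc2}
\Var\int_0^Sa(t)g(\bY_t)\,dt\le CSe^{-cn^2}N^{-2\nu},\qquad S\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:osc2} follows from \eqref{eq:osc1} and \eqref{eq:mix} by splitting $[0,S]$ into unit intervals. The integral in \eqref{eq:osc1} vanishes unless $\sup_{[j,j+1]}\abs Y\ge\abs n-C$. By H\"older's inequality, it therefore suffices to bound its $L^4$-norm by $CN^{-\nu}$. We may assume $N\ge2$. The argument is the same for all $j$ and for both processes, so we take $j=0$.

Let $\eta_t=\int_0^{t\vee0}f(Y_s)\,ds$, cut off smoothly on $[1,2]$, and let $u=\cK^{-1}\eta$. Since $H-\frac12<\frac H2<\frac12$, we have $\norm u_{L^2}\le C\norm{f(Y)}_{C^{H/2}[0,2]}$. This variable has bounded moments of all orders, by \eqref{eq:basic} and Kolmogorov's criterion. For $t\in[0,1]$,
\[
Y_t=P_t+\int_0^tk(t-r)\,d\widetilde W_r,\qquad d\widetilde W_r=dW_r+u_r\,dr,
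\]
where $P_t=Y_0-X_0+\E[X_t\mid\cF_0]$ is $\cF_0$-measurable.

Denote by $\mathcal T_t$ the convolution with the centered normal density of variance $\int_0^tk^2\asymp t^{2H}$. We claim that
\begin{gather}
\int_0^1a(t)g(Y_t)\,dt=\int_0^1a(t)\mathcal T_tg(P_t)\,dt+\int_0^1\alpha_r\,(dW_r+u_r\,dr),\label{eq:IT}\\
\alpha_r=\int_r^1a(t)k(t-r)\,\mathcal T_{t-r}g'\Bigl(P_t+\int_0^rk(t-s)\,d\widetilde W_s\Bigr)dt.\notag
\end{gather}
If $\widetilde W$ is a Wiener process independent of $\cF_0$, this is the Clark--Ocone formula, cf.\ \cite{GG}. In general, we stop $u$ when $\int u^2$ reaches a given level, apply Girsanov's theorem, and let the level tend to infinity.

The function $g$ has a primitive of order $n_0$ that is bounded by $CN^{-n_0}$. Hence
\[
\norm{\mathcal T_tg}_\infty+N^{-1}\norm{\mathcal T_tg'}_\infty\le C\min\bigl(1,(Nt^H)^{-n_0}\bigr).
\]
As $n_0H>1$, the first term on the right of \eqref{eq:IT} is at most $CN^{-2\nu}$ in absolute value, and
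\[
\abs{\alpha_r}\le CN\int_0^1t^{H-\frac12}\min\bigl(1,(Nt^H)^{-n_0}\bigr)dt\le CN^{-\nu}.
\]
The Burkholder inequality and the moment bound for $\norm u_{L^2}$ finish the proof.
\end{proof}

\subsection{Anti-concentration of block averages}\label{ssec:anti}
We shall perturb the noise so that $\bY_t$ moves approximately by $\psi(\bY_t)$, for a prescribed function $\psi$. By \eqref{eq:response}, an exact displacement would require a shift of $X$ containing the term $\int^t(f'\psi)(\bY_s)\,ds$, which in general is unbounded. When $\pi(f'\psi)=0$, this term can be damped at a small cost.

\begin{lemma}\label{l:shift}
Let $\psi$ satisfy \eqref{eq:psi} and $\pi(f'\psi)=0$, and let $0<\tau\le1$. There are bounded adapted processes $z$ and $u$, stationary jointly with $\bY$, such that
\begin{gather}
z'=f'(\bY)\bigl(\psi(\bY)+\tau z\bigr),\qquad\abs{\tau z}+\abs{z'}\le C,\qquad\norm{z_0}_2+\norm{u_0}_2\le C\tau^{-1/2},\label{eq:z}\\
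\Bigl\lVert\int D_r\bY_t\,u_r\,dr-\psi(\bY_t)-\tau z_t\Bigr\rVert_p\le C_p\tau^H,\qquad1\le p<\infty.\label{eq:u}
\end{gather}
\end{lemma}

\begin{proof}
Put
\[
z_t=\int_{-\infty}^t\exp\Bigl\{\tau\int_s^tf'(\bY_v)\,dv\Bigr\}(f'\psi)(\bY_s)\,ds.
\]
This process solves the equation in \eqref{eq:z}, and $\abs{\tau z}\le\norm\psi_\infty$. Hence $\abs{z'}\le C$. By stationarity, $\E[z_0z_0']=0$. The variable $(f'\psi)(\bY_0)$ is centered, so \eqref{eq:mix} yields
\[
\kappa\tau\,\E z_0^2\le\E\bigl[z_0(f'\psi)(\bY_0)\bigr]=\sum_{j\ge0}\E\bigl[(z_{-j}-z_{-j-1})(f'\psi)(\bY_0)\bigr]\le C.
\]

Let $\eta=\psi(\bY)+\tau z-z$. By \eqref{eq:response}, $\cR\eta=\psi(\bY)+\tau z$. By \eqref{eq:psi} and \eqref{eq:basic},
\begin{equation}\label{eq:eta}
\norm{\eta_0}_2\le C\tau^{-1/2},\qquad\norm{\eta_t-\eta_0}_p\le C_pt^H,\quad0\le t\le1.
\end{equation}
The function $\cK^{-1}w_\tau$ is a Schwartz function supported in $[0,\infty)$. Therefore $u=(\cK^{-1}w_\tau)*\eta$ is bounded, adapted and stationary, and $k*u=w_\tau*\eta$. The variable in \eqref{eq:u} equals $(\cR(w_\tau*\eta-\eta))_t$. Its $L^p$-norm is at most $(1+L/\kappa)\norm{(w_\tau*\eta-\eta)_0}_p\le C_p\tau^H$.

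It remains to bound $u_0$. Write $\E[\eta_0\eta_t]=\int e^{i\omega t}\mu(d\omega)$. By \eqref{eq:eta} and \eqref{eq:tail}, $\mu(\real)\le C/\tau$ and $\mu(\abs\omega>2^j)\le C2^{-2Hj}$ for $j\ge1$. Hence
\[
\E u_0^2=\int\frac{\abs{\FT w(\tau\omega)}^2}{\abs{\FT k(\omega)}^2}\,\mu(d\omega)\le\frac C\tau+C\sum_{j\ge1}\frac{2^{(2H+1)j}\,2^{-2Hj}}{(1+\tau2^j)^2}\le\frac C\tau.\qedhere
\]
\end{proof}

For $M>0$, denote
\[
\cS_M(f)=\Bigl\{g\in\cS:\ \inf_{c\in\real}\norm{g-cf}_\pi\ge Mm^{-\beta}\Bigr\}.
\]

\begin{proposition}\label{p:anti}
For all $K,\varepsilon>0$ there exist $M$ and $T_0$ such that
\[
\prob\bigl(\lvert\bA(g)\rvert\le K\ell^{-3/2}\bigr)\le\varepsilon\qquad\text{for all }T\ge T_0,\ f\in\cS,\ g\in\cS_M(f).
\]
\end{proposition}

\begin{proof}
Write $g=c_0+c_1f+\rho$, where $c_0,c_1$ minimize $d=\norm\rho_\pi$. Since $\norm{c_0+c_1f}_\pi\le2\norm g_\pi\le C$, $f'\le-\kappa$, and $\pi\ge c$ on $[0,1]$, we have $\abs{c_0}+\abs{c_1}\le C$. By \eqref{eq:Af} and Chebyshev's inequality, it suffices to prove
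\begin{equation}\label{eq:goal}
\prob\bigl(\lvert c_0+\bA(\rho)\rvert\le x\bigr)\le\varepsilon/2,\qquad x=K'\ell^{-3/2},
\end{equation}
where $K'=K+C\varepsilon^{-1/2}$. In Steps 1--3 we assume that $d\ge M_1m^{-\beta}$, with $M_1\ge1$ to be chosen.

\emph{Step 1. Choice of the perturbation.} By the Hahn--Banach theorem, there is a function $s$ with $\abs{s(y)}\le\br y$, $\pi(s)=\pi(fs)=0$ and $\pi(\rho s)=d$. Lemma~\ref{l:stein} provides $\psi$ such that
\[
\pi(f'\psi)=0,\qquad\pi(\rho'\psi)=d.
\]
Take $z$ and $u$ from Lemma~\ref{l:shift} with $\tau=m^{-1/H}$, and set
\[
G=\bigl(D\bA(\rho),u\ind_{[0,\ell]}\bigr)=\int w_\ell(t)\rho'(\bY_t)\int_0^tD_r\bY_t\,u_r\,dr\,dt.
\]
Fix $q\in(0,1)$ so close to $1$ that $p=q\beta/(\beta-1)>1$ and $\beta(2-q)<\beta+\nu$. By \eqref{eq:interp},
\begin{equation}\label{eq:rho}
\lVert\rho'(\bY_0)\rVert_p\le Cd^{1-1/\beta},\qquad\lVert\rho'(\bY_0)\rVert_2\le Cd^{q/2}.
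\end{equation}

\emph{Step 2. The derivative $G$ is close to $d$.} We prove that
\begin{equation}\label{eq:G}
\E\abs{G-d}\le C\bigl(m^{-1}d^{1-1/\beta}+\ell^{-1/2}d^{q/2}\log m+e^{-c\ell}\bigr).
\end{equation}
Since $t\ge\ell/2$ on the support of $w_\ell$, extending the inner integral in $G$ to $(-\infty,t]$ costs $Ce^{-c\ell}$ in $L^1$, by \eqref{eq:DY}. Replacing it then by $\psi(\bY_t)+\tau z_t$ costs $Cm^{-1}d^{1-1/\beta}$, by \eqref{eq:u}, \eqref{eq:rho} and H\"older's inequality. Lemma~\ref{l:mix} gives $\lVert\bA(\rho'\psi)-d\rVert_2\le C\ell^{-1/2}d^{q/2}$.

It remains to bound $\int w_\ell(t)\rho'(\bY_t)\tau z_t\,dt$. Write $\rho'=af'+\rho_1$ with $a=\pi(\rho')/\pi(f')$. Then $\pi(\rho_1)=0$, $\abs a\le Cd^{1-1/\beta}$, and \eqref{eq:rho} holds for $\rho_1$ in place of $\rho'$. By \eqref{eq:z},
\[
\int w_\ell(t)f'(\bY_t)\tau z_t\,dt=-\int w_\ell'(t)z_t\,dt-\bA(f'\psi).
\]
The $L^2$-norm of this variable is at most $C(\ell^{-1}\tau^{-1/2}+\ell^{-1/2})\le C/m$, because $\beta\ge2$. This settles the term with $af'$.

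In the term with $\rho_1$, replace $z_t$ by $z_{t-n}$, where $n=\log^2m$. As $\abs{z'}\le C$ and $H<1$, the cost in $L^1$ is at most $C\tau nd^{1-1/\beta}\le Cm^{-1}d^{1-1/\beta}$. Put $\zeta_t=\rho_1(\bY_t)\tau z_{t-n}$. Since $\abs{\tau z}\le C$, we always have $\abs{\E[\zeta_s\zeta_t]}\le Cd^q$. For $s\le t-n$, conditioning on $\cF_{t-n}$ and using \eqref{eq:mix} gives $\abs{\E[\zeta_s\zeta_t]}\le Ce^{-cn}d^q$. Hence
\[
\Bigl\lVert\int w_\ell(t)\zeta_t\,dt\Bigr\rVert_2^2\le C\bigl(n\ell^{-1}+e^{-cn}\bigr)d^q\le Cn\ell^{-1}d^q,
\]
and \eqref{eq:G} follows.

\emph{Step 3. Integration by parts.} Choose a smooth $F$ with $\ind_{[-x,x]}\le F'\le1$ and $\abs F\le2x$. By \eqref{eq:dual} and \eqref{eq:z},
\[
\E\bigl[F'(c_0+\bA(\rho))\,G\bigr]=\E\Bigl[F(c_0+\bA(\rho))\int_0^\ell u\,dW\Bigr]\le Cx\sqrt{\ell/\tau}\le CK'm^{-\beta}.
\]
The left-hand side is at least $d\,\prob(\lvert c_0+\bA(\rho)\rvert\le x)-\E\abs{G-d}$. Dividing by $d\ge M_1m^{-\beta}$, we obtain
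\[
\prob\bigl(\lvert c_0+\bA(\rho)\rvert\le x\bigr)\le\frac{CK'}{M_1}+\frac C{M_1^{1/\beta}}+Cm^{\frac{\beta(2-q)-\beta-\nu}2}\log m+Cm^\beta e^{-c\ell}.
\]
The last two terms tend to zero. Thus \eqref{eq:goal} holds when $M_1$ and $T$ are large.

\emph{Step 4. The case $d<M_1m^{-\beta}$.} We have $Mm^{-\beta}\le\norm{c_0+\rho}_\pi\le C\abs{c_0}+d$. For $M\ge2M_1$ and large $T$, this gives $\abs{c_0}\ge cMm^{-\beta}\ge2x$. Since $\E\lvert\bA(\rho)\rvert\le d$, the probability in \eqref{eq:goal} is at most $2d/\abs{c_0}\le CM_1/M$. It remains to take $M$ large.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} (i) and (iii)}\label{ssec:upper}

\begin{proposition}\label{p:shape}
We have $\inf_{c\in\real}\norm{\hat g_T-cf}_\pi=O_\prob(r_T)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Independent blocks.} For $t\in[j\ell,(j+1)\ell)$, let $\tilde Y_t$ be the conditional expectation of $\bY_t$ given the increments of $W$ on this block. Define $\tilde A_j$ as in \eqref{eq:ghat} with $\tilde Y$ in place of $Y$. The random functionals $\tilde A_j$ are independent and identically distributed. The Poincar\'e inequality with respect to the noise before time $j\ell$, together with \eqref{eq:DY}, gives $\lVert\tilde Y_t-\bY_t\rVert_2\le Ce^{-c\ell}$ on the second half of the block. In view of \eqref{eq:basic}, each summand in
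\[
\Xi_0=\frac1m\sum_j\sup_{\operatorname{Lip}(g)\le2L}\Bigl(\lvert A_j(g)-\bA_j(g)\rvert+\lvert\tilde A_j(g)-\bA_j(g)\rvert\Bigr)
\]
has expectation at most $Ce^{-c\ell}$.

\emph{Step 2. A partition of $\cS$.} Put $m_n=m\br n^{-2}$ and
\[
\delta_{N,n}=2C_0\br nN^{-\beta}\min(1,N/m_n)^{\beta+\nu+1}.
\]
Divide $\cS$ into cells by rounding $\pi(g)$ with step $\ell^{-3/2}$, and by rounding $\theta_b(g)$ with step $\delta_{N,n}$ for all $b\in\cB_{N,n}$ with $N<m_n$. The logarithm of the number of cells is at most
\[
C\log\ell+C\sum_n\sum_{N<m_n}N\log(2m_n/N)\le C\log\ell+C\sum_nm_n\le C_1m.
\]
Let $\mathcal D$ be the set of differences of two functions from the same cell. By construction and \eqref{eq:wav}, every $g\in\mathcal D$ satisfies $\abs{\pi(g)}\le\ell^{-3/2}$ and $\abs{\theta_b(g)}\le\delta_{N,n}$ for all $N,n$ and $b\in\cB_{N,n}$. We claim that
\begin{equation}\label{eq:Xi1}
\Xi_1\coloneqq\sup_{g\in\mathcal D}\frac1m\sum_j\lvert\tilde A_j(g)\rvert\qquad\text{satisfies}\qquad\E\Xi_1\le C\ell^{-3/2}.
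\end{equation}

Put $S_j(g)=\bA_j(g)-\pi(g)$. We apply \eqref{eq:symm} to $\tilde A_j(g)-\pi(g)$ and then return from $\tilde A_j$ to $\bA_j$ by Step 1. This gives
\[
\E\Xi_1\le C\ell^{-3/2}+\sup_{g\in\mathcal D}\norm{S_0(g)}_2+4\,\E\sup_{g\in\mathcal D}\Bigl\lvert\frac1m\sum_j\epsilon_jS_j(g)\Bigr\rvert,
\]
where the $\epsilon_j$ are independent random signs. By \eqref{eq:osc2},
\[
\Bigl\lVert S_0\Bigl(\sum_{b\in\cB_{N,n}}\theta_bb\Bigr)\Bigr\rVert_2\le v_{N,n}\coloneqq C\ell^{-1/2}e^{-cn^2}N^{-\nu}\qquad\text{if all }\abs{\theta_b}\le1.
\]
Averaging the square of this inequality over $\theta_b=\pm1$ gives $\sum_{b\in\cB_{N,n}}\norm{S_0(b)}_2^2\le v_{N,n}^2$. Consequently,
\[
\sum_{b\in\cB_{N,n}}\Bigl\lVert\frac1m\sum_j\epsilon_jS_j(b)\Bigr\rVert_2=\frac1{\sqrt m}\sum_{b\in\cB_{N,n}}\norm{S_0(b)}_2\le\sqrt{\frac{2N}m}\,v_{N,n}.
\]
Expanding $g$ as in \eqref{eq:wav} and summing the geometric series in $N$, we conclude that
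\[
\E\Xi_1\le C\ell^{-3/2}+C\sum_{N,n}\delta_{N,n}v_{N,n}\Bigl(1+\sqrt{\frac Nm}\Bigr)\le C\ell^{-3/2}+C\ell^{-1/2}\sum_n\br ne^{-cn^2}m_n^{-\beta-\nu}.
\]
Since $m^{-\beta-\nu}\asymp\ell^{-1}$, this proves \eqref{eq:Xi1}.

\emph{Step 3. The union bound.} In each cell that meets $\cS_M(f)$, fix a representative belonging to $\cS_M(f)$. Suppose that $\hat g_T\in\cS_M(f)$, and let $g_*$ be the representative of its cell. Because $\hat g_T$ is a minimizer and $f\in\cS$,
\[
\frac1m\sum_j\lvert\tilde A_j(g_*)\rvert\le\Xi\coloneqq\frac1m\sum_j\lvert\bA_j(f)\rvert+2\Xi_0+\Xi_1.
\]
By \eqref{eq:Af} and \eqref{eq:Xi1}, the event $\Xi>\frac K4\ell^{-3/2}$ has probability at most $C/K$. Outside this event, $\lvert\tilde A_j(g_*)\rvert\le\frac K2\ell^{-3/2}$ for at least half of the indices $j$.

Choose $M$ from Proposition~\ref{p:anti}. For a fixed representative and large $T$, each of these $m$ independent events has probability at most $2\varepsilon$, by that proposition and Step 1. Hence
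\[
\prob\bigl(\hat g_T\in\cS_M(f)\bigr)\le C/K+e^{C_1m}\,2^m(2\varepsilon)^{m/2}.
\]
The constants $C$ and $C_1$ do not depend on $K$, $\varepsilon$ or $M$. For a sufficiently small $\varepsilon$ the second term tends to zero, and $K$ is arbitrary.
\end{proof}

We can now write $\hat g_T=\hat cf+\hat\rho$, where $\norm{\hat\rho}_\pi=O_\prob(r_T)$. For every $g\in\cS$, the number $\int_0^{1/2}g-\int_{1/2}^1g$ lies in $[\kappa/4,L/4]$. Since $\pi$ is bounded below on compact sets, it follows that $\hat c\in[\kappa/(2L),2L/\kappa]$ with probability tending to one. We work on this event. As $\norm f_I\ge c$ and $\norm{\hat\rho}_I\le C\norm{\hat\rho}_\pi$, the first assertion of (i) follows.

Let us turn to the factor $\hat\theta_T$. Put $\xi_t=X_{t+\Delta}-X_t$ and $\zeta_t=Z_{t+\Delta}-Z_t=\int_t^{t+\Delta}f(\bY_s)\,ds$. Both are functionals of $\bY$ on $[t,t+\Delta]$. By \eqref{eq:dual} and \eqref{eq:DY},
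\[
\E[Z_0X_t]=\int_0^\infty a(s)R(t+s)\,ds,\qquad a(s)=\E\Bigl[f'(\bY_{-s})\exp\Bigl\{\int_{-s}^0f'(\bY_v)\,dv\Bigr\}\Bigr].
\]
Here $-Le^{-\kappa s}\le a(s)\le-\kappa e^{-Ls}$. So, by \eqref{eq:Delta},
\[
J_f=\E[\xi_0\zeta_0]=\int_0^\infty a(s)R_\Delta(s)\,ds\le-\kappa\int_0^\infty e^{-Ls}R(s)\,ds<0.
\]
By the Cauchy--Schwarz inequality, we also have $\E\zeta_0^2\ge c$.

Next we show that
\begin{equation}\label{eq:calE}
\mathcal E\coloneqq\frac1T\int_0^TV_t\lvert\hat\rho(\bY_t)\rvert\,dt=O_\prob(r_T)+o_\prob(T^{-1/2}).
\end{equation}
Consider the random linear functional $U(g)=\frac1T\int_0^TV_tg(\bY_t)\,dt-\E[V_0g(\bY_0)]$, and put $\iota_y(x)=\ind_{0<y<x}-\ind_{x<y<0}$. Every Lipschitz function satisfies $g=g(0)+\int g'(y)\iota_y\,dy$. Applying this to $g=\abs{\hat\rho}$ and using Lemma~\ref{l:dens}, we get
\[
\mathcal E\le C\norm{\hat\rho}_\pi+\abs{\hat\rho(0)}\abs{U(1)}+\sup_y\frac{\abs{\hat\rho'(y)}}{\br y}\int\br y\abs{U(\iota_y)}dy.
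\]
By Lemma~\ref{l:mix}, $\norm{U(1)}_2\le CT^{-1/2}$ and $\norm{U(\iota_y)}_2\le CT^{-1/2}e^{-cy^2}$. By \eqref{eq:taylor} and the bound $\abs{\hat\rho'}\le C$, both $\hat\rho(0)$ and the supremum are $o_\prob(1)$. This proves \eqref{eq:calE}.

Replacing $Y$ by $\bY$ in \eqref{eq:quad} changes the coefficients of the equation by $O_\prob(1/T)$, in view of \eqref{eq:basic}. After the substitution $\theta=(1+x)/\hat c$, the expression in parentheses becomes
\[
(\xi_t-\eta_t)-x(\zeta_t+\eta_t),\qquad\eta_t=\frac1{\hat c}\int_t^{t+\Delta}\hat\rho(\bY_s)\,ds.
\]
We have $\abs{\xi_t}+\abs{\zeta_t}+\abs{\eta_t}\le CV_s$ for $s\in[t,t+\Delta]$. Therefore the terms containing $\eta$ contribute at most $C\mathcal E$ to each coefficient. By Lemma~\ref{l:mix}, equation \eqref{eq:quad} takes the form $\alpha_2x^2-2\alpha_1x+\alpha_0=0$, where
\begin{gather*}
\alpha_2=\E\zeta_0^2+o_\prob(1),\qquad\alpha_1=J_f+o_\prob(1),\qquad\alpha_0=Q_T+O_\prob(r_T)+o_\prob(T^{-1/2}),\\
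Q_T=\frac1{T-\Delta}\int_0^{T-\Delta}\bigl(\xi_t^2-\E\xi_0^2\bigr)dt=O_\prob(T^{-1/2}).
\end{gather*}
With probability tending to one, there are two real roots and $\alpha_1<0$. The larger root is then
\[
\hat x=\frac{\alpha_0}{\alpha_1-\sqrt{\alpha_1^2-\alpha_0\alpha_2}}=\frac{Q_T}{2J_f}+O_\prob(r_T)+o_\prob(T^{-1/2}).
\]
Since $\hat f_T-f=\hat xf+\hat\theta_T\hat\rho$, we arrive at
\[
\Bigl\lVert\hat f_T-f-\frac{Q_T}{2J_f}f\Bigr\rVert_I=O_\prob(r_T)+o_\prob(T^{-1/2}).
\]
This proves the second assertion of (i). If $\beta>1+\nu$, then $r_T=o(T^{-1/2})$, and (iii) follows from \eqref{eq:BM}.\qed

\subsection{Proof of Theorem \ref{th:main} (ii)}\label{ssec:lower}
Since $X=(k*W)'$, the solution of \eqref{eq:model} on $[0,T]$ is a pathwise functional $\mathcal Y_f(W)$ of $W$. For $u\in L^2[0,T]$, write $W^u_t=W_t+\int_0^{t\vee0}u_s\,ds$, $t\le T$. Then $\mathcal Y_f(W^u)$ solves the equation in which $X$ is replaced by $X+\cK u$. Let $\prob_f^T$ be the law of $\mathcal Y_f(W)$, and put $f_0(y)=-\frac12(\kappa+L)y$. Below, $\delta\in(0,1)$ is a small number, and the constants $c,C$ do not depend on it.

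\emph{Step 1. The hypotheses.} Take a power of two $N\in[m,2m)$, and a nondegenerate compact interval $I'\subset I$ that contains no integers. Choose $N'\asymp N$ wavelets $b_1,\dots,b_{N'}$ from one family $\cB_{N,n}$, with disjoint supports in $I'$. Set
\[
g_\theta=\delta N^{-\beta}\sum_i\theta_ib_i,\qquad f_\theta=f_0+g_\theta,\qquad\theta\in\{0,1\}^{N'}.
\]
For small $\delta$, all $f_\theta$ belong to $\cS$. For large $T$, they have the same constant sign on $I'$. As $\int b_i=0$, this implies $\norm{f_\theta}_I=\norm{f_0}_I$. By the Varshamov--Gilbert lemma, there is a set of at least $e^{cN}$ indices on which
\begin{equation}\label{eq:sep}
\norm{f_\theta-f_{\theta'}}_I\ge c\delta r_T,\qquad\norm{f_\theta^\circ-f_{\theta'}^\circ}_I\ge c\delta r_T,\qquad\theta\ne\theta'.
\end{equation}
Let $\mu_\theta$ be the stationary mean of $g_\theta$ under the drift $f_\theta$. These numbers are bounded. By the pigeonhole principle, there are a number $\mu$ and a subset $\Theta$ of the above indices such that $\abs{\mu_\theta-\mu}\le T^{-2}$ on $\Theta$ and $\log\abs\Theta\ge cN$.

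\emph{Step 2. The reference law.} Put $\varepsilon=\delta N^{-\beta-\nu}$, and define the map
\[
(\mathcal LW)_t=W_t+\varepsilon\int_0^{t\vee0}W_s\,ds.
\]
Let $\mathbf Q$ be the law of $\mathcal Y_{f_0+\mu}(\mathcal LW)$. This law does not belong to the model, since its noise has a small diffusive component.

Fix $\theta\in\Theta$, let $Y=\mathcal Y_{f_\theta}(W)$, and put
\[
G_t=\bigl(g_\theta(Y_t)-\mu\bigr)\ind_{[0,T]}(t),\qquad\eta_t=\int_{-\infty}^te^{-\varepsilon(t-s)}G_s\,ds,\qquad u=\cK^{-1}\eta.
\]
Step 3 will show that $\eta\in\mathsf H^{H+1/2}$ a.s. Let $O_t=\int_0^te^{-\varepsilon(t-s)}dW_s$. For $t\in[0,T]$ we have $W_t^{u-\varepsilon O}=O_t+\int_0^tu$ and $O_t+\varepsilon\int_0^tO=W_t$. Hence $\mathcal L(W^{u-\varepsilon O})=W^v$, where $v_t=u_t+\varepsilon\int_0^tu$. Furthermore,
\[
(\cK v)_t=\eta_t+\varepsilon\int_0^t\eta_s\,ds=\int_0^tG_s\,ds.
\]
Thus $Y=\mathcal Y_{f_0+\mu}(\mathcal L(W^{u-\varepsilon O}))$. The process $u-\varepsilon O$ is adapted, and $\E O_t^2\le1/(2\varepsilon)$. By \eqref{eq:entropy} and the data processing inequality,
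\begin{equation}\label{eq:KL}
\KL(\prob_{f_\theta}^T\,\|\,\mathbf Q)\le\frac{T\varepsilon}2+\E\norm u_{L^2}^2\le\frac{T\varepsilon}2+C\int_\real\frac{(1+\omega^2)^{H+\frac12}}{\varepsilon^2+\omega^2}\,\E\abs{\FT G(\omega)}^2d\omega.
\end{equation}

\emph{Step 3. The entropy bound.} We claim that, for large $T$,
\begin{equation}\label{eq:FG}
\E\abs{\FT G(\omega)}^2\le CT\varepsilon^2,\qquad\omega\in\real.
\end{equation}
If $Y$ and $\mu$ are replaced by $\bY$ and $\mu_\theta$, this is \eqref{eq:osc2} with $a(t)=\cos\omega t$ and $a(t)=\sin\omega t$. The change of $\mu$ alters $\FT G$ by at most $1/T$. By \eqref{eq:osc1} and \eqref{eq:basic}, the change of $Y$ alters it in $L^2(\Omega)$ by at most $C\sum_{j\ge0}\min(\varepsilon,e^{-\kappa j})\le C\varepsilon\log(1/\varepsilon)$. Both errors are $o(\sqrt T\varepsilon)$, which proves \eqref{eq:FG}.

By \eqref{eq:FG}, the range $\abs\omega\le1$ contributes at most $CT\varepsilon$ to the integral in \eqref{eq:KL}, and the range $1<\abs\omega\le N^{2\nu}$ contributes at most $CT\varepsilon^2N^2$. Further, \eqref{eq:basic} gives
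\[
\E\norm{G_{\cdot+h}-G}_{L^2}^2\le CT\delta^2N^{2-2\beta}h^{2H}+Ch,\qquad0<h\le1.
\]
So, by \eqref{eq:tail2}, the range $\abs\omega>N^{2\nu}$ contributes at most $CT\varepsilon^2N^2+C$. Since $\varepsilon N^2\le1$ and $T\varepsilon\le C\delta N$, we obtain
\[
\max_{\theta\in\Theta}\KL(\prob_{f_\theta}^T\,\|\,\mathbf Q)\le C\delta N+C.
\]
For small $\delta$ and large $T$, Fano's inequality \eqref{eq:fano} shows that every test between the hypotheses in $\Theta$ has maximal error probability at least $\frac12$. Together with \eqref{eq:sep}, this proves both lower bounds with the rate $r_T$.

\emph{Step 4. The rate $T^{-1/2}$.} Let $f_1=(1+\delta T^{-1/2})f_0$, which belongs to $\cS$ for large $T$, and let $Y=\mathcal Y_{f_0}(W)$. Put $\eta_t=0$ for $t<0$ and
\[
\eta_t=-\delta T^{-1/2}\int_0^tf_0(Y_s)\,ds=-\delta T^{-1/2}(Y_t-y_0-X_t+X_0),\qquad t\ge0,
\]
and cut $\eta$ off smoothly on $[T,T+1]$. Then $Y=\mathcal Y_{f_1}(W^u)$ with $u=\cK^{-1}\eta$. The two expressions for $\eta$ and \eqref{eq:basic} show that
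\[
\E\norm\eta_{\mathsf H^1}^2\le C\delta^2,\qquad\E\norm{\eta'_{\cdot+h}-\eta'}_{L^2}^2\le C\delta^2(h^{2H}+h),\quad0<h\le1.
\]
By \eqref{eq:tail2} and \eqref{eq:entropy}, $\KL(\prob_{f_0}^T\,\|\,\prob_{f_1}^T)\le C\delta^2$. For small $\delta$, Pinsker's inequality bounds the total variation distance by $\frac13$. Hence every test between $f_0$ and $f_1$ has maximal error probability at least $\frac13$. Since $\norm{f_1-f_0}_I\ge c\delta T^{-1/2}$, the proof is complete.\qed

\appendix
\section{Auxiliary results}\label{app}

\subsection{Gaussian analysis}
For $\xi\in\mathbb D^{1,2}$ and an adapted process $u\in L^2(\Omega\times\real)$, the \emph{duality relation} and the \emph{Clark--Ocone formula} read \cite[Section~1.3]{Nualart}
\begin{gather}
\E(D\xi,u)=\E\Bigl[\xi\int u\,dW\Bigr],\label{eq:dual}\\
\xi=\E\xi+\int\E[D_r\xi\mid\cF_r]\,dW_r.\label{eq:CO}
\end{gather}
The second formula implies the \emph{Poincar\'e inequality} $\Var\xi\le\E\norm{D\xi}_{L^2}^2$.

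Let $\xi_t$ be a continuous centered stationary Gaussian process with covariance function $R_\xi\in L^2(\real)$. The continuous-time \emph{Breuer--Major theorem} (see \cite{CNN}) gives
\begin{equation}\label{eq:BM}
\frac1{\sqrt T}\int_0^T\bigl(\xi_t^2-\E\xi_0^2\bigr)dt\dto\mathcal N\Bigl(0,2\int_\real R_\xi(t)^2dt\Bigr).
\end{equation}

\subsection{Spectral tails}
If $\abs\omega>x$, then the average of $\lvert e^{i\omega h}-1\rvert^2$ over $h\in[0,2/x]$ is at least $1$. Hence every finite measure $\mu$ satisfies
\begin{equation}\label{eq:tail}
\mu(\abs\omega>x)\le\sup_{0<h\le2/x}\int\lvert e^{i\omega h}-1\rvert^2\mu(d\omega).
\end{equation}
Suppose that $G\in L^2(\Omega\times\real)$ and $\E\norm{G_{\cdot+h}-G}_{L^2}^2\le Bh^{2H}+B'h$ for $0<h\le1$. Summing \eqref{eq:tail} over dyadic shells and using $H<1$, we get
\begin{equation}\label{eq:tail2}
\int_{\abs\omega>x}\abs\omega^{2H-1}\,\E\abs{\FT G(\omega)}^2d\omega\le C(B/x+B'),\qquad x\ge2.
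\end{equation}

\subsection{Empirical processes and information inequalities}
Let $S_0,\dots,S_{m-1}$ be independent and identically distributed processes, and let $\epsilon_j$ be independent symmetric signs, independent of these processes. The \emph{symmetrization and contraction inequalities} \cite[Lemma~6.3 and Theorem~4.12]{LT} give
\begin{equation}\label{eq:symm}
\E\sup_g\frac1m\sum_j\abs{S_j(g)}\le\sup_g\E\abs{S_0(g)}+4\,\E\sup_g\Bigl\lvert\frac1m\sum_j\epsilon_jS_j(g)\Bigr\rvert.
\end{equation}

For an adapted process $u$, \cite[Proposition~1]{Lehec}, applied conditionally on $\cF_0$, bounds the Kullback--Leibler divergence:
\begin{equation}\label{eq:entropy}
\KL\bigl(\Law(W^u)\,\|\,\Law(W)\bigr)\le\frac12\,\E\int_0^Tu_t^2\,dt.
\end{equation}

\emph{Fano's inequality} (see \cite{YangBarron,Tsybakov}) states that, for a finite family of laws $(\prob_\theta)_{\theta\in\Theta}$, any probability law $\mathbf Q$ and any test $\tilde\theta$,
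\begin{equation}\label{eq:fano}
\max_\theta\prob_\theta(\tilde\theta\ne\theta)\ge1-\frac{\max_\theta\KL(\prob_\theta\,\|\,\mathbf Q)+\log2}{\log\abs\Theta}.
\end{equation}
By the \emph{Varshamov--Gilbert lemma} \cite[Lemma~2.9]{Tsybakov}, for $n\ge8$ the cube $\{0,1\}^n$ contains at least $2^{n/8}$ points with pairwise Hamming distances at least $n/8$.

\begin{thebibliography}{99}

\bibitem{Survey} P.~R. Alonso-Martin, H.~Boedihardjo, and A.~Papavasiliou. Statistical inference for fractional diffusions. arXiv:2604.03722, 2026.

\bibitem{ANPS} C.~Amorino, E.~Nualart, F.~Panloup, and J.~Sieber. Fast convergence rates for estimating the stationary density in SDEs driven by a fractional Brownian motion with semi-contractive drift. arXiv:2408.15904, 2024.

\bibitem{Bismut} J.-M. Bismut. \emph{Large Deviations and the Malliavin Calculus}. Birkh\"auser, 1984.

\bibitem{CNN} S.~Campese, I.~Nourdin, and D.~Nualart. Continuous Breuer--Major theorem: tightness and nonstationarity. \emph{Ann. Probab.}, 48, 2020.

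\bibitem{CG} R.~Catellier and M.~Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.}, 126, 2016.

\bibitem{ComteMarie} F.~Comte and N.~Marie. Nonparametric estimation in fractional SDE. \emph{Stat. Inference Stoch. Process.}, 22, 2019.

\bibitem{Dalalyan} A.~Dalalyan. Sharp adaptive estimation of the drift function for ergodic diffusions. \emph{Ann. Statist.}, 33, 2005.

\bibitem{Daubechies} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{ElOmari} M.~El~Omari and S.~Nadarajah. Two approaches of estimation for a tempered fractional Brownian motion with drift. arXiv:2611.20023, 2026.

\bibitem{EngleGranger} R.~F. Engle and C.~W.~J. Granger. Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica}, 55, 1987.

\bibitem{EsSebaiy} K.~Es-Sebaiy and M.~Es.Sebaiy. Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model. \emph{Stat. Methods Appl.}, 30, 2021.

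\bibitem{GG} L.~Galeati and M.~Gubinelli. Noiseless regularisation by noise. \emph{Rev. Mat. Iberoam.}, 38, 2022.

\bibitem{HNZ} Y.~Hu, D.~Nualart, and H.~Zhou. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. \emph{Stochastics}, 91, 2019.

\bibitem{KZZ} T.~T. Kadota, M.~Zakai, and J.~Ziv. Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory}, 17, 1971.

\bibitem{Kutoyants} Yu.~A. Kutoyants. \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.

\bibitem{MS} V.~Maz'ya and T.~Shaposhnikova. On pointwise interpolation inequalities for derivatives. \emph{Math. Bohem.}, 124, 1999.

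\bibitem{TFBM} M.~M. Meerschaert and F.~Sabzikar. Tempered fractional Brownian motion. \emph{Statist. Probab. Lett.}, 83, 2013.

\bibitem{Mendelson} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.

\bibitem{MR24} Yu.~Mishura and K.~Ralchenko. Asymptotic growth of sample paths of tempered fractional Brownian motions, with statistical applications to Vasicek-type models. \emph{Fractal Fract.}, 8(2):79, 2024.

\bibitem{MRD} Yu.~Mishura, K.~Ralchenko, and O.~Dehtiar. Asymptotic properties of parameter estimators in Vasicek model driven by tempered fractional Brownian motion. arXiv:2406.02800, 2024.

\bibitem{MRY} Yu.~Mishura, K.~Ralchenko, and M.~Yakovliev. Parameter estimation in models with explosive drift and Gaussian noise. arXiv:2611.16790, 2026.

\bibitem{NourdinViens} I.~Nourdin and F.~G. Viens. Density formula and concentration inequalities with Malliavin calculus. \emph{Electron. J. Probab.}, 14, 2009.

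\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{PTV} F.~Panloup, S.~Tindel, and M.~Varvenne. A general drift estimation procedure for stochastic differential equations with additive fractional noise. \emph{Electron. J. Stat.}, 14, 2020.

\bibitem{Phillips} P.~C.~B. Phillips. Optimal estimation of cointegrated systems with irrelevant instruments. \emph{J. Econometrics}, 178, 2014.

\bibitem{Saussereau} B.~Saussereau. Nonparametric inference for fractional diffusion. \emph{Bernoulli}, 20, 2014.

\bibitem{Shimizu} Y.~Shimizu. Local increment inference for time-inhomogeneous drift in Gaussian processes. arXiv:2606.05681, 2026.

\bibitem{Stock} J.~H. Stock. Asymptotic properties of least squares estimators of cointegrating vectors. \emph{Econometrica}, 55, 1987.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

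\bibitem{YangBarron} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.

\end{thebibliography}
\end{document}
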